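# On interior eigenvalues in MESP and signed 0/1 D-Opt

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known maps from maximum-entropy sampling to 0/1 D-optimality are anchored at an end of the spectrum of the covariance matrix, and they gain most when the extreme eigenvalue has high multiplicity. We ask what a repeated *interior* eigenvalue is worth. Suppose that we select $s$ of $n$ variables, that all but $\min\{s,n-s\}^{\xi}$ eigenvalues equal some $t>0$ (with $0<\xi<1/2$ fixed), and that $k$ eigenvalues exceed $t$. For every fixed $k\ge1$, we prove that the threshold for approximating the optimal determinant is exactly $\mathrm e^k$: every larger factor is achievable in polynomial time, and every smaller factor is NP-hard. The algorithm rests on new upper bounds, valid for every instance, that come from an equivalence with a signed version of 0/1 D-optimality. On an explicit family of instances their gap is less than 2, while all of the basic upper bounds have gap $\Omega(\sqrt n)$.

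## 1 Introduction

In the maximum-entropy sampling problem (MESP), we are given a covariance matrix $C$ of order $n$, and we seek an order-$s$ principal submatrix of greatest log-determinant. In the 0/1 D-optimality problem (0/1 D-Opt), we select design points so as to maximize the log-determinant of an information matrix.

Ponte, Fampa and Lee [18] proved that these problems are equivalent. Their map $\mathcal D$ factors $\lambda_{\max}I-C$, and the earlier map $\mathcal F$ of [15] factors $C-\lambda_{\min}I$. In each case, the dimension of the design points is $n$ minus the multiplicity of the eigenvalue used. The experiments of [18, §5.3] show that the NLP-Id bound, which is usually weak, becomes one of the best when the top eigenvalues of $C$ are made nearly equal.

A single eigenvalue above such a cluster destroys this structure. So we ask: *how much of the benefit of a repeated eigenvalue survives when there are other eigenvalues on both sides of it?* We show that a fixed number $k$ of eigenvalues on the less populated side costs exactly $k$ units of log-determinant, however extreme those eigenvalues may be.

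**Brief literature review.** MESP is NP-hard [12], and [9] is the standard reference. Its basic upper bounds are the spectral and diagonal bounds (see [9]), and the NLP [5], BQP [2], linx [3], factorization [17] and augmented factorization [14] bounds.

The closest work to ours is by Anstreicher, Fampa, Lee, Li and Ponte [4]. They extend $\mathcal D$ and $\mathcal F$ to all scale factors outside the "forbidden region" $(1/\lambda_{\max},1/\lambda_{\min})$, and they show that the NLP-Id objective is concave for those factors. Inside the region, they give certificates of nonconcavity and some examples of concavity. They do not bound the amount of nonconcavity. The same objective is known in machine learning as the softmax extension [11].

Nikolov [17] approximates MESP with additive error $s+o(s)$. This was refined to $s\log(s/n)+\log\binom ns$ in [16], and by an instance-dependent term in [14]. Error $cs$ is NP-hard for some $c>0$ [8]. For pure 0/1 D-Opt in dimension $m$ with budget $b\gg m$, the error can be reduced to $O(m^2/b)$; see [13] and the earlier work [20]. Through $\mathcal D$, this corresponds to a repeated extreme eigenvalue. We know of no earlier guarantee that exploits a repeated interior eigenvalue.

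**Organization and contributions.** In §2, we show that every $t>0$ gives an equivalence between MESP and a *signed* 0/1 D-Opt problem. In §3, we use this to construct affine upper bounds. These imply that, throughout the forbidden region, the NLP-Id objective with scale factor $1/t$ is within $1.37k$ of a concave function, where $k$ is the number of eigenvalues on either chosen side of $t$. We obtain algorithms with certified error $1.37k$, or $k+\varepsilon$ for fixed $k$, plus a rounding term that vanishes when $t$ has high multiplicity (Theorem 10). In §4, we prove that error $k-\varepsilon$ is NP-hard, already for $k=1$, which gives the exact threshold (Corollary 16). In §5, we compare the new bounds with the basic ones.

**Notation.** We write $\mathbf e$ for an all-ones vector, $\mathbf e_i$ for a standard unit vector, and $\mathrm e$ for Euler's number. The positive-semidefinite and positive-definite matrices of order $n$ form $\mathbb S^n_+$ and $\mathbb S^n_{++}$. Eigenvalues $\lambda_j(\cdot)$ are in nonincreasing order, and $\operatorname{ldet}:=\log\det$, with $\log0=-\infty$. An empty matrix has determinant 1. For a vector $x$, we put $X:=\operatorname{Diag}(x)$ and $x(S):=\sum_{i\in S}x_i$. Finally, $N:=\{1,\dots,n\}$ and $P(n,s):=\{x\in[0,1]^n:\mathbf e^\top x=s\}$.

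## 2 On the equivalence of MESP and signed 0/1 D-Opt

**MESP.** For $C\in\mathbb S^n_+$ and an integer $0<s<n$ with $s\le\operatorname{rank}(C)$, the optimal value of MESP$(C,s)$ is
$$z(C,s):=\max\{\operatorname{ldet}C_{S,S}: S\subset N,\ |S|=s\}.$$
Given $t>0$, let $k_+$ and $k_-$ be the numbers of eigenvalues $\lambda_j$ of $C$ that are greater than $t$ and less than $t$. We also use the weighted counts
$$d_+:=\sum_{\lambda_j>t}\Big(1-\frac t{\lambda_j}\Big)\le k_+,\qquad d_-:=\sum_{\lambda_j<t}\Big(1-\frac{\lambda_j}t\Big)\le k_- .$$
Because $z(C,s)=z(C/t,s)+s\log t$, **we take $t=1$ unless stated otherwise**.

For $x\in[0,1]^n$, let $F_C(x):=\det(I+X(C-I))$ and $f_C:=\log F_C$. Expanding $\det((I-X)+XC)$ row by row gives
$$F_C(x)=\sum_{S\subseteq N}\det C_{S,S}\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).\tag{1}$$
So $f_C$ agrees with the MESP objective at 0/1 points. When $\lambda_{\max}=1$, its maximum on $P(n,s)$ is the NLP-Id bound.

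**Signed 0/1 D-Opt.** We now let the selected points contribute to one information matrix and the unselected points contribute to another.

**Definition 1.** A *signed design* $(G,A,R_+,R_-)$ consists of $G\in\mathbb R^{n\times k}$, $A\in\mathbb R^{n\times m}$, $R_+\in\mathbb S^k_+$ and $R_-\in\mathbb S^m_+$, with $R_++G^\top G\succ0$ and $R_-+A^\top A\succ0$. We put
$$H_+(x):=R_++G^\top XG,\qquad H_-(x):=R_-+A^\top(I-X)A,\qquad W(x):=A^\top XG,$$
$$T(x):=\begin{pmatrix}H_+(x)&W(x)^\top\\-W(x)&H_-(x)\end{pmatrix},\qquad d:=k-\operatorname{Tr}\big((R_++G^\top G)^{-1}R_+\big).$$
*Signed 0/1 D-Opt* is the problem of maximizing $\operatorname{ldet}T(x)$ over the 0/1 points of $P(n,s)$.

For $m=0$ this is 0/1 D-Opt, and for $k=0$ it is 0/1 D-Opt in the variables $\mathbf e-x$.

**Theorem 2.**

(i) *For a signed design with $R_+=I$, let $C:=I+GG^\top-A(R_-+A^\top A)^{-1}A^\top$. Then $C\succeq GG^\top$, at most $k$ eigenvalues of $C$ exceed 1, and $C\succ0$ if $R_-\succ0$. Moreover,*
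$$\det T(x)=\det(R_-+A^\top A)\,F_C(x).$$

(ii) *For $C\in\mathbb S^n_+$, use a spectral decomposition to write $C-I=GG^\top-AA^\top$, where $G$ and $A$ have $k_+$ and $k_-$ columns, all mutually orthogonal.*

- *The signed design $(G,A,I,I-A^\top A)$ has $\det T(x)=F_C(x)$ and $(k,d)=(k_+,d_+)$.*
- *The signed design $(A,G,I-A^\top A,I)$ has $\det T(\mathbf e-x)=F_C(x)$ and $(k,d)=(k_-,d_-)$.*

*Proof.* (i) Let $M:=R_-+A^\top A$ and $\tilde A:=AM^{-1/2}$. Then $\tilde A^\top\tilde A\preceq I$, strictly if $R_-\succ0$, which gives the claims about $C$. Because $C-I=(G\ \ \tilde A)(G\ \ {-\tilde A})^\top$, we have
$$F_C(x)=\det\begin{pmatrix}I+G^\top XG&G^\top X\tilde A\\-\tilde A^\top XG&I-\tilde A^\top X\tilde A\end{pmatrix}.$$
Multiplying the second block row and column by $M^{1/2}$ produces $T(x)$.

(ii) The first identity is a case of (i). Because $G^\top A=0$, we have $G^\top(I-X)A=-G^\top XA$. So the matrix $T(\mathbf e-x)$ of the second design is the matrix $T(x)$ of the first, with both its block rows and its block columns exchanged. The values of $d$ follow because $G^\top G$ and $A^\top A$ are diagonal, with entries $\lambda_j-1$ and $1-\lambda_j$ respectively. ∎

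With $k=0$, part (i) is the map $\mathcal M$ of [18]. When $t$ is an extreme eigenvalue, part (ii) gives $\mathcal D$ or $\mathcal F$.

We record two consequences of (1). Let $\bar x:=(s/n)\mathbf e$.

**Lemma 3.** *Let $x,y\in[0,1]^n$ and $0\le\eta\le1/2$.*

(i) *$f_C(\bar x)$ is finite, and $f_C(x)\le f_C(\bar x)+n\log n$.*

(ii) *If $y\ge(1-\eta)x$ and $\mathbf e-y\ge(1-\eta)(\mathbf e-x)$, then $f_C(y)\ge f_C(x)-2n\eta$.*

*Proof.* By (1), $F_C(x)$ is a convex combination of the principal minors of $C$, one of which equals 1. At $\bar x$, every weight is at least $n^{-n}$. At $y$, every weight is at least $(1-\eta)^n\ge\mathrm e^{-2n\eta}$ times the corresponding weight at $x$. ∎

## 3 Upper bounds and algorithms for MESP from signed 0/1 D-Opt

### 3.1 Affine upper bounds

**Lemma 4.** *For $U\in\mathbb S^k_+$, $Z\in\mathbb S^m_+$ and $V\in\mathbb R^{m\times k}$,*
$$0\le\det\begin{pmatrix}U&V^\top\\-V&Z\end{pmatrix}\le\det(Z+VV^\top)\prod_{j=1}^k\max\{1,\lambda_j(U)\}.$$

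*Proof.* By continuity, we may assume that $Z\succ0$. Obtain $U'$ from $U$ by raising to 1 every eigenvalue that is less than 1, so that $U'\succeq U$ and $U'\succeq I$. The block determinant equals $\det Z\,\det(U+V^\top Z^{-1}V)\ge0$. It is therefore at most
$$\det Z\,\det(U'+V^\top Z^{-1}V)=\det U'\,\det(Z+VU'^{-1}V^\top)\le\det U'\,\det(Z+VV^\top).\qquad∎$$

Fix a signed design. Let $f:=\operatorname{ldet}T$, and let $g_i^\top$ and $a_i^\top$ be the rows of $G$ and $A$. For $p\in(0,1)^n$, define
$$H:=H_+(p),\qquad W:=W(p),\qquad\Sigma:=H_-(p)+WH^{-1}W^\top .$$
Both $H$ and $\Sigma$ are positive definite, and $f(p)=\operatorname{ldet}H+\operatorname{ldet}\Sigma$. Further, define
$$w_i:=g_i^\top H^{-1}g_i,\qquad c_i:=2a_i^\top\Sigma^{-1}WH^{-1}g_i-a_i^\top\Sigma^{-1}a_i,$$
$$\ell_p(x):=f(p)+\sum_{i\in N}p_iw_i+\sum_{i\in N}\Big(c_i+\frac{1-2p_i}{1-p_i}\,w_i\Big)(x_i-p_i),$$
$$U(x):=H^{-1/2}H_+(x)H^{-1/2},\qquad r_p(x):=\sum_{j=1}^k\log\max\{1,\lambda_j(U(x))\}.$$

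The key feature of the next result is that its error terms do not depend on $m$.

**Theorem 5.** *For all $p\in(0,1)^n$ and $x\in[0,1]^n$:*

(i) *$f(x)\le\ell_p(x)+r_p(x)$.*

(ii) *$\ell_p(p)-f(p)=\sum_ip_iw_i\le d$.*

(iii) *$r_p(x)\le\sum_i(1-p_i)w_ix_i$ and $r_p(x)\le\operatorname{Tr}(U(x))/\mathrm e$. At $x=p$, these two affine functions are at most $d$ and $k/\mathrm e$, respectively.*

(iv) *If $p\in[\beta,1-\beta]^n$, then the gradient entries of $\ell_p$ have magnitude at most $5/\beta$, and those of the affine functions in (iii) have magnitude at most $1/\beta$.*

*Proof.* (i) Let $Y:=H_-(x)+W(x)H^{-1}W(x)^\top$. Lemma 4 with $V:=W(x)H^{-1/2}$, followed by concavity of ldet, gives
$$f(x)\le\operatorname{ldet}H+r_p(x)+\operatorname{ldet}Y\le f(p)+r_p(x)+\operatorname{Tr}\big(\Sigma^{-1}(Y-\Sigma)\big).$$
With $\Delta:=\operatorname{Diag}(x-p)$, we have
$$Y-\Sigma=-A^\top\Delta A+WH^{-1}G^\top\Delta A+A^\top\Delta GH^{-1}W^\top+A^\top\Delta GH^{-1}G^\top\Delta A .$$
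The first three terms contribute $\sum_ic_i(x_i-p_i)$ to the trace.

For the fourth term, $\Sigma\succeq A^\top\operatorname{Diag}(\mathbf e-p)A$ implies that
$$A\Sigma^{-1}A^\top\preceq\operatorname{Diag}(\mathbf e-p)^{-1}.\tag{2}$$
Because $\Delta GH^{-1}G^\top\Delta\succeq0$, the fourth term contributes at most $\sum_iw_i(x_i-p_i)^2/(1-p_i)$. Finally, $x_i^2\le x_i$ gives
$$(x_i-p_i)^2\le p_i(1-p_i)+(1-2p_i)(x_i-p_i),$$
and substituting this proves (i).

(ii) We have $\sum_ip_iw_i=k-\operatorname{Tr}(H^{-1}R_+)$, and $H\preceq R_++G^\top G$.

(iii) Let $E:=\sum_i(1-p_i)x_i\,H^{-1/2}g_ig_i^\top H^{-1/2}\succeq0$. Because $x_i-p_i\le(1-p_i)x_i$, we have $U(x)\preceq I+E$. Hence $r_p(x)\le\operatorname{ldet}(I+E)\le\operatorname{Tr}E$, which is the first inequality. The second holds because $\log\max\{1,\lambda\}\le\lambda/\mathrm e$ for $\lambda\ge0$. The values at $p$ are bounded using (ii) and $U(p)=I$.

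(iv) From $H\succeq p_ig_ig_i^\top$ we get $w_i\le1/p_i$, and from (2) we get $a_i^\top\Sigma^{-1}a_i\le1/(1-p_i)$. Also, $\Sigma^{-1/2}WH^{-1/2}$ has spectral norm at most 1. Therefore $|c_i|\le3/\beta$ and $w_i/(1-p_i)\le2/\beta$. The gradient entries in (iii) lie in $[0,w_i]$. ∎

For $k=0$, the function $\ell_p$ is the tangent plane of the NLP-Id objective. In general, we obtain a bound on the nonconcavity of that objective across the forbidden region of [4].

**Corollary 6.** *For every $C\in\mathbb S^n_+$, there is a concave function $\hat f$ on $(0,1)^n$ with*
$$0\le\hat f-f_C\le\min\{2d_+,\ 2d_-,\ (1+1/\mathrm e)k_+,\ (1+1/\mathrm e)k_-\}.$$

*Proof.* Parts (i) and (iii) of Theorem 5 give affine majorants of $f_C$. Let $\hat f$ be their infimum, over all $p$ and over both designs of Theorem 2(ii). ∎

### 3.2 Computing an upper bound

Let $\hat z:=\max\{f_C(x):x\in P(n,s)\}$, so that $\hat z\ge z(C,s)$. We describe algorithms in real arithmetic, with spectral decomposition and projection onto an explicit polytope as subroutines; see also Remark 11.

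**Theorem 7.** *Let $(k,d)$ be either $(k_+,d_+)$ or $(k_-,d_-)$, and let $0<\varepsilon\le1$. We can compute $p\in P(n,s)$ with*

(i) *$\hat z\le f_C(p)+d+\min\{d,k/\mathrm e\}+\varepsilon$, in time $(n/\varepsilon)^{O(1)}$;*

(ii) *$\hat z\le f_C(p)+d+\varepsilon$, in time $(n/\varepsilon)^{O(k^2+1)}$.*

*Proof.* We use the corresponding design of Theorem 2(ii). For the second design, all of its functions are composed with $x\mapsto\mathbf e-x$.

Let $\eta:=\varepsilon/(6n)$, $\beta:=\eta/n$ and
$$P_\eta:=(1-\eta)P(n,s)+\eta\bar x\ \subset[\beta,1-\beta]^n .$$
By Lemma 3(ii), $\max_{P_\eta}f_C\ge\hat z-\varepsilon/3$.

Let $Q\subseteq P_\eta$ be a nonempty polytope. Suppose that for each $p\in Q$ we have an affine function $L_p$ such that $L_p\ge f_C$ on $Q$, $L_p(p)\le f_C(p)+a$, and $\|\nabla L_p\|\le\Lambda:=6\sqrt n/\beta$. We claim that polynomially many steps produce $p\in Q$ with
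$$\max_Qf_C\le f_C(p)+a+\varepsilon/3.\tag{3}$$

We use the projected-gradient argument of [21]. Let $J:=\lceil9n\Lambda^2/\varepsilon^2\rceil$ and $\alpha:=\sqrt{n/J}/\Lambda$. Start from any $p^1\in Q$, and let $p^{j+1}$ be the projection of $p^j+\alpha\nabla L_{p^j}$ onto $Q$. If $x$ maximizes $f_C$ on $Q$, then
$$\|p^{j+1}-x\|^2\le\|p^j-x\|^2-2\alpha\big(L_{p^j}(x)-L_{p^j}(p^j)\big)+\alpha^2\Lambda^2 .$$
Summing over $j\le J$, we find some $j$ with $L_{p^j}(x)-L_{p^j}(p^j)\le\Lambda\sqrt{n/J}\le\varepsilon/3$. So the best iterate satisfies (3).

For (i), take $Q:=P_\eta$, and let $L_p$ be $\ell_p$ plus the appropriate function of Theorem 5(iii).

For (ii), we may assume that $k\ge1$. Let $\bar H:=R_++G^\top G$ and $M(x):=\bar H^{-1/2}H_+(x)\bar H^{-1/2}$. This matrix is affine in $x$, and $\beta I\preceq M(x)\preceq I$ on $P_\eta$. Cover $P_\eta$ by $(n/\varepsilon)^{O(k^2)}$ polytopes, on each of which every entry of $M(x)$ is confined to an interval of length $\varepsilon\beta/(3k^2)$.

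If $x$ and $p$ lie in the same polytope, then $M(x)\preceq(1+\varepsilon/(3k))M(p)$, and so $r_p(x)\le\varepsilon/3$. Apply (3) to each nonempty polytope, with $L_p:=\ell_p+\varepsilon/3$ and $a:=d+\varepsilon/3$, and keep the best point found. ∎

### 3.3 Rounding

Define
$$\theta:=\max\Big\{\frac{d_+}s,\frac{d_-}{n-s}\Big\},\qquad\rho:=\frac83\,\theta^2\,\frac{s(n-s)}n\ \le\ \frac83\max\Big\{\frac{d_+^2}s,\frac{d_-^2}{n-s}\Big\}.$$
We will round a fractional point with loss essentially $\rho$. We use pipage steps [1], interleaved with improving steps that keep the relevant partial derivatives small.

**Lemma 8.** *Let $x\in[0,1]^n$ have $F_C(x)>0$, and let $K:=(C-I)(I+X(C-I))^{-1}$.*

(i) *For $i\ne j$,*
$$F_C\big(x+\alpha(\mathbf e_i-\mathbf e_j)\big)/F_C(x)=(1+\alpha K_{ii})(1-\alpha K_{jj})+\alpha^2K_{ij}^2 .$$

(ii) *$\sum_ix_iK_{ii}\le d_+$ and $\sum_i(1-x_i)K_{ii}\ge-d_-$.*

*Proof.* The matrix $K$ is symmetric, and $F_C(x+y)=F_C(x)\det(I+\operatorname{Diag}(y)K)$. This gives (i), and it also shows that $K_{ii}=\partial f_C/\partial x_i$.

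Let $\sigma_1\ge\dots\ge\sigma_n>-1$ be the eigenvalues of $X^{1/2}(C-I)X^{1/2}$. With $G$ as in Theorem 2(ii), this matrix is at most $X^{1/2}GG^\top X^{1/2}$, and $G^\top XG\preceq G^\top G$. So $\sigma_j\le\max\{\lambda_j(C)-1,0\}$, and
$$\operatorname{Tr}(XK)=\sum_j\frac{\sigma_j}{1+\sigma_j}\le d_+ .$$

If $C\succ0$, then $F_C(x)=\det(C)\,F_{C^{-1}}(\mathbf e-x)$. So the second inequality of (ii) is the first one, applied to $C^{-1}$ at $\mathbf e-x$. The singular case follows by continuity. ∎

**Theorem 9.** *Suppose that $\theta\le1/2$. Given $p\in P(n,s)$ and $0<\varepsilon\le1$, we can find in time $(n/\varepsilon)^{O(1)}$ a set $S$ with $|S|=s$ and $\operatorname{ldet}C_{S,S}\ge f_C(p)-\rho-\varepsilon$.*

*Proof.* We may assume that $f_C(p)\ge f_C(\bar x)$, for otherwise we replace $p$ by $\bar x$. Let $\eta:=\varepsilon/(10n)$, $q:=\lceil n/\eta\rceil$ and $\tau:=2\theta+\eta$.

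Round each coordinate of $(1-\eta)p+\eta\bar x$ up or down to a multiple of $1/q$, preserving the sum. By Lemma 3(ii), the resulting $x\in P(n,s)$ has $f_C(x)\ge f_C(p)-2n\eta$.

To *shift from $j$ to $i$* means to add $\alpha(\mathbf e_i-\mathbf e_j)$ to $x$, where $\alpha:=\min\{1-x_i,x_j\}$. The coordinates remain multiples of $1/q$, and afterwards at most one of $x_i,x_j$ is fractional.

The two opposite shifts of a pair lead to the two ends of a segment containing $x$, and these ends differ by exchanging two coordinates. So the symmetric concave function $\Phi(x):=\sum_ix_i(1-x_i)$ has the same value at both ends, and no shift increases it. Initially, $\Phi(x)\le s(n-s)/n$.

While $x$ is not a 0/1 point, we apply the first of the following steps that is available.

(a) *Some fractional $x_i$ has $K_{ii}>\tau$.* By Lemma 8(ii), some $j$ has $x_j>0$ and $K_{jj}\le\theta$. Shift from $j$ to $i$. Because $1/q\le\alpha\le1$ and $\theta\le1/2$, this multiplies $F_C$ by at least
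$$(1+\alpha\tau)(1-\alpha\theta)\ge1+\alpha\big(\tau(1-\theta)-\theta\big)\ge1+\eta/(2q).$$

(b) *Some fractional $x_i$ has $K_{ii}<-\tau$.* Some $j$ has $x_j<1$ and $K_{jj}\ge-\theta$. Shift from $i$ to $j$. The same estimate applies.

(c) *Otherwise,* choose two fractional coordinates $x_i,x_j$, which exist because $s$ is an integer. Make whichever of the two opposite shifts gives the greater value of $F_C$.

In step (c), let $\alpha_1,\alpha_2$ be the lengths of the two shifts. Then $\alpha_1\alpha_2\le x_i(1-x_i)\le1/4$. Weight the two shifts so that the mean displacement is zero; the mean squared length is then $\alpha_1\alpha_2$. Hence either shift decreases $\Phi$ by $2\alpha_1\alpha_2$. By Lemma 8(i), the better shift multiplies $F_C$ by at least $1-\alpha_1\alpha_2\tau^2>0$.

Using $-\log(1-u)\le u/(1-u)$, the loss in $f_C$ is at most $2\tau^2/(4-\tau^2)$ times the decrease in $\Phi$. This factor is at most $\frac83\theta^2$ at $\tau=2\theta$, and its derivative is at most 4 on $[0,1.1]$. So all steps (c) together lose at most $\rho+n\eta$. The total loss is at most $\rho+3n\eta\le\rho+\varepsilon$.

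No step increases the number of fractional coordinates, and step (c) decreases it. So there are at most $n$ steps (c). By Lemma 3(i), there are $O(qn\log n/\eta)$ steps (a) and (b). ∎

We arrive at our main algorithmic result. It does not require $t$ to be an eigenvalue. Because it uses $d_\pm$, it also applies to eigenvalues that are only clustered near $t$.

**Theorem 10.** *Consider MESP$(C,s)$ and any $t>0$ for which $\theta\le1/2$. Let $(k,d)$ be either $(k_+,d_+)$ or $(k_-,d_-)$, and let $0<\varepsilon\le1$. We can deterministically compute a feasible set $S$ and an upper bound $\bar z\ge z(C,s)$ with*

(i) *$\bar z-\operatorname{ldet}C_{S,S}\le d+\min\{d,k/\mathrm e\}+\rho+\varepsilon$, in time $(n/\varepsilon)^{O(1)}$;*

(ii) *$\bar z-\operatorname{ldet}C_{S,S}\le d+\rho+\varepsilon$, in time $(n/\varepsilon)^{O(k^2+1)}$.*

*Proof.* Scale so that $t=1$. Apply Theorem 7 with $\varepsilon/2$, and let $\bar z$ be the right-hand side of its inequality. Then apply Theorem 9 to $p$, also with $\varepsilon/2$. ∎

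**Remark 11.** For rational $C$ and $t$, these running times hold in the Turing model, up to a factor polynomial in the input length. On $P_\eta$, the matrices $H$ and $\Sigma$ are at least $\beta I$. So polynomially many bits of $G$ and $A$ determine the affine bounds with exponentially small error. Truncating each point before projecting it keeps encoding lengths polynomial, and this too adds only exponentially small errors. Theorem 9 can be carried out in exact arithmetic, with a rational $\tau\in[2\theta+\eta/2,\,2\theta+\eta]$.

## 4 On the hardness of MESP with a repeated interior eigenvalue

We now show that the term $d\le k$ in Theorem 10(ii) cannot be reduced.

A *Label Cover* instance consists of a simple biregular bipartite graph with sides $\mathcal U$ and $\mathcal W$, and a map $\pi_{uw}:\{1,\dots,r\}\to\{1,\dots,r'\}$ for each edge $uw$. A labeling of the vertices *satisfies* $uw$ if $\pi_{uw}$ takes the label of $u$ to the label of $w$.

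**Theorem 12** ([6, 19]; see [10] for biregularity). *For every $\delta>0$, there are $r,r'$ for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges (yes-instances) from those in which every labeling satisfies at most a fraction $\delta$ of the edges (no-instances).*

We encode the edges as linear equations, and we use an objective that rewards concentrated solutions. This general strategy is standard; see [7], for example. The difficulty here is to realize both parts with only one eigenvalue above 1.

### 4.1 Imposing equations with eigenvalues below 1

**Lemma 13.** *Fix $\xi>0$ and $0<\delta<1$, both rational. Suppose that we are given:*

- *a rational $C_0\in\mathbb S^\nu_{++}$ with exactly $k\ge1$ eigenvalues above 1;*
- *sets $N_1,\dots,N_J\subseteq\{1,\dots,\nu\}$, with every index in exactly $\kappa\ge1$ of them;*
- *integers $0\le b_j\le\nu$ with $\sum_jb_j=\kappa\sigma$, where $0<\sigma<\nu$ is an integer;*
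- *an integer $\omega\ge1$, written in unary.*

*In polynomial time, we can construct a rational positive-definite instance MESP$(C,s)$ with $k_+=k$ and $k_++k_-\le\min\{s,n-s\}^\xi$, and a positive rational number $\mathrm e^{c}$, such that*

(i) *$z(C,s)\ge c+f_{C_0}(x)$ for every $x\in\{0,1\}^\nu$ with $x(N_j)=b_j$ for all $j$;*

(ii) *$z(C,s)\le c+\delta+\max_{x\in[0,1]^\nu}\big\{f_{C_0}(x)-\omega\sum_j(x(N_j)-b_j)^2\big\}$.*

*Proof.* Let
$$\zeta:=\frac\delta{2k\nu},\qquad\zeta_j:=\frac\zeta{1+\zeta b_j},\qquad\mu:=\Big\lceil\frac{4\omega}{\zeta^2}\Big\rceil,\qquad c:=\mu\sum_j\log(1-\zeta_jb_j).$$
Let $L$ be the least power of 2 that exceeds both $J\mu$ and $(\nu+J\mu)^{1/\xi}$. Take an orthogonal matrix of order $L$ with entries $\pm L^{-1/2}$ and first column $\psi:=L^{-1/2}\mathbf e$ (a scaled Hadamard matrix). Form $\Psi_1,\dots,\Psi_J\in\mathbb R^{L\times\mu}$ from disjoint sets of its other columns.

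Let $\chi_j$ be the characteristic vector of $N_j$. Put $n:=\nu L$, $s:=\sigma L$, and
$$C_1:=I+(C_0-I)\otimes\psi\psi^\top,\qquad B:=\big(\sqrt{\zeta_1}\,\chi_1\otimes\Psi_1\ \ \cdots\ \ \sqrt{\zeta_J}\,\chi_J\otimes\Psi_J\big),\qquad C:=C_1-BB^\top .$$
The matrix $C$ is rational. The columns of $B$ are mutually orthogonal, lie in the kernel of $C_1-I$, and have squared norm at most $\zeta\nu\le1/2$. Hence $C\succ0$, $k_+=k$, and
$$k_++k_-\le\nu+J\mu\le L^\xi\le\min\{s,n-s\}^\xi .$$

Each index $i$ of $C_0$ corresponds to $L$ indices of $C$. For a set $S$ of size $s$, let $x_i$ be the fraction of these indices that lie in $S$. Then $\mathbf e^\top x=\sigma$.

Let $D:=(C_1)_{S,S}$, and let $B_S$ consist of the rows of $B$ indexed by $S$. If $Z$ consists of the rows of $I\otimes\psi$ indexed by $S$, then $D=I+Z(C_0-I)Z^\top$ and $Z^\top Z=X$. So $\det D=F_{C_0}(x)$, and
$$\operatorname{ldet}C_{S,S}=f_{C_0}(x)+\operatorname{ldet}(I-B_S^\top D^{-1}B_S).\tag{4}$$
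Each of the $\mu$ columns in the $j$-th block of $B_S$ has squared norm $\zeta_jx(N_j)$.

(i) The equations force $\mathbf e^\top x=\sigma$, so $x$ comes from a feasible set $S$. Because $x$ is a 0/1 vector, the columns of $B_S$ are mutually orthogonal and $DB_S=B_S$. The last term of (4) therefore equals $c$.

(ii) Let $S$ be optimal. By interlacing, at most $k$ eigenvalues of $D$ exceed 1. So $D^{-1}\succeq I-\Pi$ for an orthogonal projector $\Pi$ of rank at most $k$, and
$$0\prec I-B_S^\top D^{-1}B_S\preceq(I-B_S^\top B_S)+B_S^\top\Pi B_S .$$
On the right, the first matrix has diagonal entries $1-\zeta_jx(N_j)\ge1/2$. The second is positive semidefinite, with trace at most $k\zeta\nu=\delta/2$. By Hadamard's inequality, the last term of (4) is at most
$$\mu\sum_j\log(1-\zeta_jx(N_j))+\delta .$$

Let $y_j:=x(N_j)-b_j$. Then $1-\zeta_jx(N_j)=(1-\zeta_jb_j)(1-\zeta y_j)$, $|\zeta y_j|\le1/2$, and $\sum_jy_j=0$. Because $\log(1-u)\le-u-u^2/4$ for $|u|\le1/2$, the displayed quantity is at most $c-\omega\sum_jy_j^2+\delta$. ∎

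### 4.2 A gap of one from a single eigenvalue

Fix a rational $0<\delta<1/2$, and take a Label Cover instance as in Theorem 12. By taking disjoint copies, we may assume that $h:=|\mathcal U|$ is a perfect square and that $h\ge1/\delta$.

Let $N':=\mathcal U\times\{1,\dots,r\}$, let $N''$ be the set of 2-element subsets of $N'$, and let $\nu_0:=|N'|+|N''|$. We define a rational signed design with $k=1$ and $m=|N'|$, whose rows are indexed by $N'\cup N''$:

- for $i\in N'$, let $g_i:=1$ and $a_i:=\mathbf e_i$;
- for $\{i,j\}\in N''$, let $g_{ij}:=0$ and $a_{ij}:=(\mathbf e_i-\mathbf e_j)/\sqrt h$;
- let $R_+:=1$ and $R_-:=(\delta/m)I$.

For $x\in[0,1]^{\nu_0}$, let $v$ be its restriction to $N'$, and let $y_{ij}:=1-x_{ij}$ on $N''$. The objective $\varphi:=\operatorname{ldet}T$ is
$$\varphi(x)=\log(1+\mathbf e^\top v)+\operatorname{ldet}\Big(R_-+I-\operatorname{Diag}(v)+\frac1h\sum_{N''}y_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top+\frac{vv^\top}{1+\mathbf e^\top v}\Big).\tag{5}$$

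Next we give the equations. For each $w\in\mathcal W$, each ordered pair $(u,u')$ of neighbors of $w$ (possibly equal), and each $b\in\{1,\dots,r'\}$, we impose
$$\sum_{a:\,\pi_{uw}(a)=b}v_{u,a}+\sum_{a:\,\pi_{u'w}(a)\ne b}v_{u',a}=1.\tag{6}$$
Let $\kappa$ be $r'$ times the product of the two degrees of the graph. There are $\kappa h$ equations (6). Their coefficients are 0 or 1, and each index of $N'$ occurs in exactly $\kappa$ of them. We add $\kappa$ copies of
$$x(N'')=|N''|-\tbinom h2 .\tag{7}$$
This system has the form required by Lemma 13, with $\sigma=h+|N''|-\binom h2$.

**Lemma 14.**

(i) *$\varphi(x)\le\nu_0$ for all $x\in[0,1]^{\nu_0}$.*

(ii) *For a yes-instance, some 0/1 solution of (6)–(7) has $\varphi(x)\ge\log h$.*

(iii) *For a no-instance, if $x\in[0,1]^{\nu_0}$ satisfies each of (6)–(7) within $\iota:=\delta/h$, then $\varphi(x)\le\log h-1+13\delta$.*

*Proof.* Applying $\operatorname{ldet}Z\le\operatorname{Tr}(Z-I)$ in (5) gives
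$$\varphi(x)\le\log(1+\mathbf e^\top v)+\delta-\mathbf e^\top v+\frac2h\,y(N'')+\frac{\|v\|^2}{1+\mathbf e^\top v}.\tag{8}$$

(i) The right-hand side of (8) is at most $\delta+|N''|+1\le\nu_0$.

(ii) Let $v$ be the characteristic vector of the labels on $\mathcal U$ in a labeling that satisfies all edges, and let $y_{ij}:=v_iv_j$. Then (6) and (7) hold, and the sum in (5) equals $h\operatorname{Diag}(v)-vv^\top$. So the matrix in (5) is at least $I-vv^\top/(h(h+1))$, whose determinant is $h/(h+1)$. Hence $\varphi(x)\ge\log h$.

(iii) Let $v(u):=\sum_av_{u,a}$ and $q_{uw}(b):=\sum_{a:\,\pi_{uw}(a)=b}v_{u,a}$. Equation (6) with $u=u'$ gives $|v(u)-1|\le\iota$. For general $u,u'$, it then gives $|q_{uw}(b)-q_{u'w}(b)|\le2\iota$.

We label the vertices independently at random. A vertex $u$ receives $a$ with probability $v_{u,a}/v(u)$. For each $w$ we fix a neighbor $u'$, and $w$ receives $b$ with probability $q_{u'w}(b)/v(u')$. Because $v(u),v(u')\le2$, an edge $uw$ is satisfied with probability at least
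$$\frac14\sum_bq_{uw}(b)\,q_{u'w}(b)\ \ge\ \frac14\Big(\sum_bq_{uw}(b)^2-4\iota\Big)\ \ge\ \frac14\sum_av_{u,a}^2-\iota .$$
Averaging over the edges and using regularity, we get $\delta\ge\|v\|^2/(4h)-\iota$. So $\|v\|^2\le8\delta h$.

We also have $|\mathbf e^\top v-h|\le\delta$ and $y(N'')\le\binom h2+\iota$. Substituting in (8),
$$\varphi(x)\le(\log h+2\delta)+\delta-(h-\delta)+(h-1+\delta)+8\delta=\log h-1+13\delta.\qquad∎$$

**Theorem 15.** *Fix an integer $k\ge1$, and fix $\xi>0$ and $0<\varepsilon<1$. It is NP-hard to approximate $z(C,s)$ with additive error $k-\varepsilon$, either by a feasible solution or by an upper bound. This holds even for rational $C\in\mathbb S^n_{++}$ and $t=1$, with*
$$k_+=k\qquad\text{and}\qquad k_++k_-\le\min\{s,n-s\}^\xi .$$
*The same is true with $k_+$ and $k_-$ exchanged.*

*Proof.* We may take $\xi$ to be rational. Choose a rational $0<\delta<\varepsilon/(14k)$.

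Theorem 2(i) turns the signed design above into a rational positive-definite matrix. This matrix has exactly one eigenvalue above 1, because $G^\top G=m>1$. Let $C_0$ be the direct sum of $k$ copies of it. Then
$$f_{C_0}(x^1,\dots,x^k)=\sum_{l=1}^k\varphi(x^l)-k\operatorname{ldet}(R_-+A^\top A).$$
Apply Lemma 13 to $C_0$, with the equations (6)–(7) for every copy and with $\omega:=\lceil k(\nu_0+1)/\iota^2\rceil$. Let
$$z_0:=c-k\operatorname{ldet}(R_-+A^\top A)+k\log h .$$

For a yes-instance, Lemmas 13(i) and 14(ii) give $z(C,s)\ge z_0$.

For a no-instance, consider any $x$ in the maximum of Lemma 13(ii). If some equation is violated by more than $\iota$, then by Lemma 14(i), $\sum_l\varphi(x^l)$ minus the penalty is at most $-k\le k(\log h-1)$. Otherwise, Lemma 14(iii) applies to every copy. In both cases we obtain
$$z(C,s)\le z_0-k+13k\delta+\delta\le z_0-k+14k\delta .$$

The optimal values in the two cases differ by at least the constant $k-14k\delta>k-\varepsilon$. Also, $\mathrm e^{z_0}$ is a rational number that we can compute in polynomial time. So either kind of approximation would distinguish the two cases.

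For the last statement, use the identity $z(C,s)=z(C^{-1},n-s)+\operatorname{ldet}C$ (see [5]). ∎

We can now answer the question posed in §1.

**Corollary 16.** *Fix an integer $k\ge0$ and $0<\xi<1/2$. Consider the rational instances MESP$(C,s)$, given with a rational $t>0$, for which*
$$\min\{k_+,k_-\}\le k\qquad\text{and}\qquad k_++k_-\le\min\{s,n-s\}^\xi .$$
*For every fixed $0<\varepsilon<1$, these instances can be approximated in polynomial time with additive error $k+\varepsilon$. For $k\ge1$, additive error $k-\varepsilon$ is NP-hard.*

*Proof.* Let $\sigma:=\min\{s,n-s\}$. We have $\theta\le\sigma^{\xi-1}$ and $\rho\le\frac83\sigma^{2\xi-1}$. So $\theta\le1/2$ and $\rho\le\varepsilon/2$ once $\sigma$ exceeds a constant. We then apply Theorem 10(ii) with $\varepsilon/2$, on the side of $t$ that has fewer eigenvalues. For smaller $\sigma$, we enumerate all feasible sets. The hardness is Theorem 15. ∎

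So if the repeated eigenvalue is the greatest one, the optimal determinant can be approximated within any factor greater than 1. If one eigenvalue lies above it, the threshold is exactly $\mathrm e$.

**Remark 17.** For fixed $\delta$, our reduction is polynomial in $k$. So error $(1-\varepsilon)k$ remains NP-hard when $k$ grows with the instance. In that regime, our polynomial-time guarantee is $(1+1/\mathrm e)k+\rho+\varepsilon$, from Theorem 10(i). We have not determined whether its constant can be lowered to 1.

## 5 Comparison with the basic upper bounds

We compare the bounds analytically on an explicit family; we report no numerical experiments. We use the basic bounds as they are defined in [18, §3.1].

Let $n$ be a large power of 4, and let $s:=n/2$ and $m:=\sqrt n$. Take an orthogonal matrix of order $n$ with entries $\pm n^{-1/2}$. Let $\psi$ be one of its columns, and let $\Psi$ consist of $m$ others. Put
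$$C:=I+\psi\psi^\top-\tfrac12\Psi\Psi^\top .$$
The eigenvalues of $C$ are $2$ (once), $1/2$ ($m$ times), and $1$.

**Proposition 18.** *For these instances, the upper bound of Theorem 10(i) with $t=1$ and $(k,d)=(k_+,d_+)$ has gap at most $1.54+\varepsilon$. Each of the following bounds, applied directly or to the complementary instance, has gap at least $0.029\sqrt n-O(1)$: spectral, diagonal, factorization, augmented factorization, optimally scaled linx, optimally scaled BQP, NLP-Id, NLP-Di and NLP-Tr.*

*Proof.* Here $k_+=1$, $d_+=1/2$, $\theta=m/n$ and $\rho=2/3$, which gives the first claim.

At $p=\mathbf e/2$ we have $W=0$ and $\Sigma=\frac34I$. So all $w_i$ are equal and all $c_i$ are equal. The affine majorants of Theorem 5 are therefore constant on $P(n,s)$. Together with Theorem 9, this gives
$$z(C,s)=f_C(\mathbf e/2)+O(1)=m\log(3/4)+O(1).$$

Let $\tilde C$ be $C$ or $C^{-1}$, with eigenvalues $\lambda_j$, and let $r\in\{1/2,2\}$ be its eigenvalue of multiplicity $m$. In both cases, $z(\tilde C,s)=m\log\frac{1+r}2+O(1)$. Every diagonal entry of $\tilde C$ equals $\bar\lambda=1+(r-1)m/n+O(1/n)$.

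We claim that each bound in the following table is at least $m$ times its entry, minus $O(1)$.

| | $r=1/2$ | $r=2$ |
|---|---|---|
| *optimal value* | $\log\frac34\approx-0.2877$ | $\log\frac32\approx0.4055$ |
| spectral | $0$ | $\log2$ |
| diagonal, factorization | $-\frac14$ | $\frac12$ |
| augmented factorization | $-\frac14$ | $\log\frac54+\frac14\approx0.4731$ |
| linx | $\frac12\log\frac58\approx-0.2350$ | $\frac12\log\frac52\approx0.4581$ |
| BQP | $\log\frac78-\frac18\approx-0.2585$ | $\log\frac54+\frac14\approx0.4731$ |

The spectral and diagonal bounds are $\sum_{j\le s}\log\lambda_j$ and $s\log\bar\lambda$. For the others, we evaluate the relaxation at $x=\mathbf e/2$.

*Factorization bounds.* Both objectives have the form
$$\sum_{j\le i}\log\omega_j+(s-i)\log\bar\omega,\qquad\bar\omega:=\frac1{s-i}\sum_{j>i}\omega_j,$$
where $0\le i<s$ is determined by $\omega_i>\bar\omega\ge\omega_{i+1}$, with $\omega_0:=\infty$. For the factorization bound, $\omega_j=\lambda_j/2$. Then $i=1$ for $r=1/2$, and $i=0$ for $r=2$. For the augmented bound, $\omega_j=\lambda_j/2+1/4$ for $j\le s$, and $\omega_j=\lambda_j/2-1/4$ for $j>s$. Then $i=1$ for $r=1/2$, and $i=m$ for $r=2$. Substituting, and using $m^2=n$, gives the stated entries.

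*linx and BQP.* Write the scale factor as $\mathrm e^{2y}$, and let
$$\Gamma(y):=\sum_j\log\frac{\mathrm e^{-y}+\nu_j\mathrm e^{y}}2 .$$
The linx objective is $\Gamma(y)/2$ with $\nu_j=\lambda_j^2$. For BQP, we take the matrix variable to be the second-moment matrix of a uniformly random feasible 0/1 vector. The objective is then $\Gamma(y)$ with $\nu_j=(\lambda_j+\bar\lambda)/2+O(1/n)$.

In both cases, $\sum_j|\log\nu_j|=O(m)$. So $\Gamma$ is convex with $\Gamma'(y)=n\tanh y+O(m)$. Its minimizer is therefore $O(m/n)$, and its minimum is $\Gamma(0)-O(1)$. Evaluating $\Gamma(0)$ gives the stated entries.

Every bound in the table exceeds the optimal value in its column by more than $0.029$.

*NLP.* The greatest eigenvalue of $\tilde C$ is 2, and it has a unit eigenvector $u$ with entries $\pm n^{-1/2}$. A diagonal $D\succeq\tilde C$ has $\operatorname{Tr}D=n\,u^\top Du\ge2n$. Equality requires $(D-\tilde C)u=0$, that is, $D=2I$. Because $\tilde C$ also has constant diagonal, all three NLP strategies select $D=2I$. Their common objective value at $\mathbf e/2$ is
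$$f_{\tilde C/2}(\mathbf e/2)+s\log2=\tfrac n2\log\tfrac98+O(m),$$
so their gap is $\Omega(n)$. ∎
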